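\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem*{restate}{Restatement}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{Ordinal Embedding in Every Norm with Polynomial Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many dimensions an embedding needs in order to reproduce distance comparisons, such as the triplets used in contrastive learning, when distance is measured in an arbitrary norm. Polynomial bounds are known for $\ell_p$ norms, but existing techniques for general norms require quasi-polynomial dimension. We prove that polynomial dimension suffices in every norm: each normed space of dimension at least $Cn^{30}$ realizes every ordering, with or without ties, of the pairwise distances among $n$ items. Our embedding is a Gaussian configuration conditioned on an upper bound for each distance. An entropy argument shows that no bound is made redundant by the others, and this forces all of the bounds to be nearly attained. A fixed point argument then embeds isometrically every $n$-point metric whose distances agree up to a factor $1+cn^{-15}$. In particular, every $d$-dimensional normed space contains $\Omega(d^{1/30})$ equidistant points, improving the bound $\exp(\Omega(\sqrt{\log d}))$ of Swanepoel and Villa.
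\end{abstract}

\section{Introduction}

Similarity data often consist of comparisons of the form ``item $i$ is closer to item $j$ than to item $k$.'' Such data drive non-metric multidimensional scaling \citep{kruskal}, crowdsourced similarity learning \citep{tamuz}, and contrastive representation learning \citep{schroff}. In each case one seeks an \emph{ordinal embedding}, that is, a point of $\R^d$ for each item such that the distances between the points agree with the comparisons. The distance need not be Euclidean. Other norms have long been used to model human judgments \citep{shepard}, and norms can now be parameterized by neural networks \citep{pitis}. Whatever norm is chosen, a basic question comes before any training: how large must $d$ be for all consistent comparisons on $n$ items to be representable?

\citet{bilu} formulated this question for a general norm. They showed that the answer is $\Theta(n)$ for $\ell_2$ and $\ell_\infty$ and at most $\binom n2$ for every $\ell_p$. For an arbitrary norm they gave only a lower bound, $\Omega(\log n)$. To our knowledge, it has remained open whether polynomial dimension suffices in every norm.

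The usual way to handle an unknown norm is to find a subspace on which it is nearly a familiar one. This cannot give a polynomial bound with the two standard choices, $\ell_2$ and $\ell_\infty$. For example, in $\ell_p^d$ with $p=\sqrt{\log d}$, every subspace that is close to either one has dimension $\exp(O(\sqrt{\log d}))$. We need such a subspace to have dimension of order $n$, which requires $d=n^{\Omega(\log n)}$.

We instead work with the given norm directly. Prescribing a distance is a non-convex constraint, whereas placing an upper bound on it, which we call a \emph{cap}, is convex. We place a cap on each pair of items, order the caps as the distances should be ordered, and draw a random configuration that respects them. In high dimension such a configuration lies near the boundary of the feasible set, so some cap is nearly attained. The difficulty is to show that \emph{all} of the caps are nearly attained when they are unequal, since the smaller caps might make a larger one irrelevant.

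We make three contributions. First, we prove that in every norm, removing any one of $\binom n2$ equal caps increases the measure of the feasible set by a factor $\exp(d/\mathrm{poly}(n,\log d))$. Second, we deduce that a random feasible configuration realizes any prescribed order once $d$ is polynomial in $n$. Together with the Euclidean lower bound, this shows that the worst norm requires dimension $n^{\Theta(1)}$. We do not determine the exponent. Third, we show that nearly equal distances can be prescribed exactly. This accommodates ties and gives a polynomial lower bound on the size of equilateral sets in all normed spaces.

\subsection{Related Work}

\paragraph{Ordinal Embedding in $\ell_p$}
After \citet{bilu}, the Euclidean dimension needed for orders and preorders was refined by \citet{almendra}. \citet{avdiukhin} measure dimension in terms of the number $m$ of triplets. They obtain $\Theta(\sqrt m)$ for $\ell_2$, $O(m)$ for $\ell_p$, and $O(m^{2/3})$ for $\ell_\infty$. \citet{alon24} study the sample complexity of learning $\ell_p$ embeddings from triplets, and \citet{arvanitakis} study the loss of accuracy when the Euclidean dimension is too small. These works use the explicit form of the norm. For those particular norms the known dimension bounds are much smaller than ours, whose purpose is to hold for all norms.

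\paragraph{Equilateral Sets}
The preorder in which all distances are tied asks for an equilateral set. \citet{petty} asked whether every $d$-dimensional normed space has one of size $d+1$. \citet{brass} and \citet{dekster} combined Dvoretzky's theorem with Brouwer's fixed point theorem to obtain size $(\log d)^{\Omega(1)}$. Random points and volume inequalities give exponentially many well separated points in any norm \citep{arias}, but separation alone does not prescribe the individual distances.

The closest work to ours is that of \citet{swanepoel}, who proved the best general bound we know of, $\exp(\Omega(\sqrt{\log d}))$. They use the theorem of \citet{alonmilman} to find a subspace close to $\ell_2$ or $\ell_\infty$, and then correct the distances by Brouwer's theorem. Their method tolerates small perturbations of the target distances, so we regard $d=n^{O(\log n)}$ as the previous benchmark for ordinal embedding as well. Our final use of Brouwer's theorem follows these works. Two further ingredients of our proof are borrowed: the coordinate-by-coordinate coupling of \citet{marton}, and the Gaussian shift argument from Talagrand's proof of the dual Sudakov inequality \citep{ledoux}.

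\paragraph{Notation}
Let $[n]:=\{1,\dots,n\}$ and $P:=\{(i,j):1\le i<j\le n\}$. In $\R^P$, the all-ones vector is $\one$, the standard basis vectors are $e_{ij}$, and the maximum norm is $|\cdot|_\infty$. The given norm on $\R^d$ is $\|\cdot\|$, its unit ball is $K$, and its dual norm is $\|v\|_*:=\max_{u\in K}\langle u,v\rangle$. The Euclidean norm is $|\cdot|$, and both $\dist$ and the Wasserstein distance $W_2$ refer to it. Let $\gamma$ be the standard Gaussian measure on $\R^d$, let $G,G_1,G_2,\dots$ be independent with law $\gamma$, and let $\Gamma:=\gamma^{\otimes n}$. We write $h$ for differential entropy and $\KL(\nu,\mu)$ for the relative entropy of $\nu$ with respect to $\mu$. A convex body is a compact convex set with non-empty interior. Logarithms are natural, and $c,C,c_1,C_0,C_1$ are positive absolute constants.

\section{Model and Algorithm}
\label{sec:model}

\paragraph{Ordinal Embedding}
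There are $n\ge3$ items and a fixed norm on $\R^d$. A \emph{configuration} is a tuple $x=(x_1,\dots,x_n)\in(\R^d)^n$. An \emph{ordering} is a map $\rho:P\to[\binom n2]$, and it is \emph{strict} if $\rho$ is injective. The configuration $x$ \emph{realizes} $\rho$ if for all $(i,j),(k,\ell)\in P$,
\[
\|x_i-x_j\|\le\|x_k-x_\ell\|\iff\rho(i,j)\le\rho(k,\ell).
\]
A \emph{comparison} states that one pair is strictly closer than another, and a triplet is a comparison whose two pairs share an item. A set of comparisons is \emph{consistent} if some strict ordering agrees with all of them.

\paragraph{Choice of Coordinates}
A linear change of coordinates does not affect which distances can be realized. By the theorem of Figiel, Tomczak-Jaegermann, and Pisier (Fact~\ref{fact:position} in the Supplement), followed by a rescaling, we may therefore assume
\begin{equation}
\label{eq:position}
\E\|G\|_*=\frac{d}{32n}\qquad\text{and}\qquad\E\|G\|\le C_0\,n\log d.
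\end{equation}

\paragraph{Algorithm: Sampling Under Caps}
For caps $r\in\R^P$, define
\[
\cK(r):=\{x\in(\R^d)^n:\|x_i-x_j\|\le r_{ij}\text{ for all }(i,j)\in P\},\qquad V(r):=\Gamma(\cK(r)).
\]
For positive caps, $\cK(r)$ is convex, symmetric about the origin, and unchanged when the same vector is added to every $x_i$. Let $Q_r$ be $\Gamma$ conditioned on $\cK(r)$. Set
\begin{equation}
\label{eq:eta}
\eta:=\frac{c_1}{n^{13}\log^3d},
\end{equation}
where $c_1\le1$ is fixed in the proof of Proposition~\ref{prop:gain}. Given a strict ordering $\rho$, the algorithm outputs one sample from $Q_r$ with
\begin{equation}
\label{eq:caps}
r_{ij}:=1+\frac{\eta}{n^3}\,\rho(i,j).
\end{equation}

\section{Theory}
\label{sec:theory}

We first analyze the sampling algorithm and then turn to exact distances. Statements about $V$ and $Q_r$ assume the coordinates of Equation~\eqref{eq:position}.

Our starting point is that no cap is redundant. When all other caps equal $1$, raising one cap to $2$ is the same as removing it, by the triangle inequality. The following proposition, proved in Section~\ref{sec:proofgain} of the Supplement, says that doing so enlarges the feasible set substantially.

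\begin{prop}[No cap is redundant]
\label{prop:gain}
If $d\ge128n^2$, then $V(\one+e_{ij})\ge e^{\eta d}\,V(\one)$ for every $(i,j)\in P$.
\end{prop}

In outline, the proof is as follows. Suppose that one cap mattered very little. Then the conditional law of a point given the others would barely change when one of the others is replaced. Resampling all of the points in turn would thus produce nearly independent draws from a single log-concave law. However, $n-1$ such draws locate that law only up to a translation of relative size at least about $1/n$. We can use this uncertainty to give the last point extra entropy while staying close to the feasible set. This is impossible, because $Q_\one$ minimizes relative entropy among feasible laws.

Log-concavity of $V$ converts Proposition~\ref{prop:gain} into a guarantee for unequal caps. See Section~\ref{sec:prooftight} for the proof.

\begin{theorem}[All caps are nearly attained]
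\label{thm:tight}
Let $d\ge128n^2$, let $r\in[1,1+\frac{\eta}{2n}]^P$, and let $x\sim Q_r$. Then for every $(i,j)\in P$ and $\delta>0$,
\[
\PP\big(\|x_i-x_j\|\le r_{ij}-\delta\big)\le\exp(-\delta\eta d/2).
\]
\end{theorem}

Two scales appear in Theorem~\ref{thm:tight}. First, the caps can be chosen freely in an interval of length $\eta/(2n)$, which depends on $d$ only logarithmically. Second, each distance falls short of its cap by about $1/(\eta d)$ at most. Once $d$ is a large enough polynomial in $n$, the interval has room for $\binom n2$ caps whose spacing exceeds this error. The proofs of all corollaries are in Section~\ref{sec:proofcor}.

\begin{corollary}[Correctness of the algorithm]
\label{cor:alg}
Let $\rho$ be a strict ordering and $\beta\in(0,1)$. If $d\ge128n^2$ and $d\ge2n^3\eta^{-2}\log(n^2/\beta)$, then the output of the algorithm realizes $\rho$ with probability at least $1-\beta$.
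\end{corollary}

A random sample cannot produce ties. Our second theorem removes the remaining error by coupling the samples for different caps continuously. See Section~\ref{sec:proofexact} for the proof.

\begin{theorem}[Exact distances in every norm]
\label{thm:exact}
There are absolute constants $C,c>0$ with the following property. Let $n\ge3$ and $d\ge Cn^{30}$, let $\|\cdot\|$ be any norm on $\R^d$, and let $a\in[1,1+cn^{-15}]^P$. Then there are $x_1,\dots,x_n\in\R^d$ such that
\[
\|x_i-x_j\|=a_{ij}\quad\text{for all }(i,j)\in P.
\]
\end{theorem}

We now state the consequence for comparison data.

\begin{corollary}[Dimension of ordinal embedding]
\label{cor:ordinal}
Every normed space of dimension at least $Cn^{30}$ realizes every ordering on $n$ items. Every consistent set of $m$ comparisons, on any number of items, can be satisfied in every normed space of dimension at least $C(4m)^{30}$.
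\end{corollary}

The Euclidean norm requires dimension $\Omega(n)$ for orderings \citep{bilu} and $\Omega(\sqrt m)$ for triplets \citep{avdiukhin}. Hence the dimension required by the worst norm is $n^{\Theta(1)}$ in the first setting and $m^{\Theta(1)}$ in the second. Finally, we specialize to the case in which all distances are tied.

\begin{corollary}[Equilateral sets]
\label{cor:equilateral}
Every $d$-dimensional normed space contains $\Omega(d^{1/30})$ points at mutual distance exactly $1$.
\end{corollary}

\section{Conclusion}

We showed that polynomial dimension suffices to represent distance comparisons in every norm. The exponent $30$ is not optimized, and we know of no norm that requires superlinear dimension in $n$, so finding the correct exponent is the main remaining problem. It would also be useful to exploit sparsity. For instance, if each item takes part in at most $k$ comparisons, we do not know whether dimension $\mathrm{poly}(k,\log n)$ suffices in every norm.

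\section*{Supplement}

\section{Known Results and Preliminary Bounds}

We use the following published results.

\begin{fact}[\citealp{figiel}; \citealp{pisier}, Chapters 2 and 3]
\label{fact:position}
For every norm on $\R^d$, $d\ge2$, there is a linear change of coordinates after which $\E\|G\|\cdot\E\|G\|_*=O(d\log d)$, with an absolute implied constant.
\end{fact}

\begin{fact}[\citealp{caffarelli}]
\label{fact:contraction}
If $\mu$ is $\gamma$ conditioned on a convex body, then $\mu$ is the law of $T(G)$ for a $1$-Lipschitz map $T$ that is the gradient of a convex function.
\end{fact}

\begin{fact}[\citealp{talagrand}; \citealp{cordero}]
\label{fact:transport}
If $\mu$ is $\gamma$ conditioned on a convex body, then $W_2(\nu,\mu)^2\le2\KL(\nu,\mu)$ for every probability measure $\nu$.
\end{fact}

\begin{fact}[Entropy power inequality; see \citealp{cover}]
\label{fact:epi}
If $u,v$ are independent bounded random vectors in $\R^d$ with densities, then $e^{2h(u+v)/d}\ge e^{2h(u)/d}+e^{2h(v)/d}$.
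\end{fact}

\begin{fact}[\citealp{prekopa}]
\label{fact:prekopa}
If $f(x,r)$ is log-concave in $(x,r)$, then $\int f(x,r)\,dx$ is log-concave in $r$.
\end{fact}

\begin{fact}[Langevin diffusion; see \citealp{durmus}]
\label{fact:langevin}
Let $U$ be a strongly convex function on a Euclidean space with Lipschitz gradient, and let $B_t$ be a standard Brownian motion. Then the law of the solution of $X(t)=-\int_0^t\nabla U(X(s))\,ds+\sqrt2B_t$ converges weakly, as $t\to\infty$, to the law with density proportional to $e^{-U}$.
\end{fact}

We also record some elementary bounds. Let $b:=\max_{|u|=1}\|u\|$ and $M:=\E\max_{(i,j)\in P}\|G_i-G_j\|$.

\begin{lemma}
\label{lem:basic}
Assume Equation~\eqref{eq:position} and $d\ge n$. Then
\begin{enumerate}
\item[(a)] $|u|\le d$ for all $u\in K$, and $\max\{b,M\}\le C_1n\log^{3/2}d$;
\item[(b)] $V(sr)\le s^{nd}V(r)$ for all $s\ge1$ and all positive caps $r$;
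\item[(c)] $V(2M\one)\ge1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $u\in K$ we have $\E\|G\|_*\ge\E|\langle u,G\rangle|=\sqrt{2/\pi}\,|u|$, so $|u|\le d$. The same argument for the dual ball gives $b\le\sqrt{\pi/2}\,\E\|G\|$. The norm is $b$-Lipschitz, so Gaussian concentration gives
\[
M\le2\,\E\max_i\|G_i\|\le2\big(\E\|G\|+b\sqrt{2\log n}\big),
\]
which proves (a). For (b), note that $\cK(sr)=s\cK(r)$, change variables, and use $e^{-s^2|x|^2/2}\le e^{-|x|^2/2}$. Part (c) is Markov's inequality.
\end{proof}

\section{Proof of Proposition~\ref{prop:gain}}
\label{sec:proofgain}

\begin{restate}[Proposition~\ref{prop:gain}]
If $d\ge128n^2$, then $V(\one+e_{ij})\ge e^{\eta d}V(\one)$ for every $(i,j)\in P$.
\end{restate}

\begin{proof}
Write $\cK:=\cK(\one)$ and $Q:=Q_\one$. The law $Q$ is exchangeable, so it suffices to treat the pair $(1,2)$. For a non-empty tuple $S$ of points of $\R^d$, let
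\[
A(S):=\bigcap_{u\in S}(u+K),
\]
and let $\mu_S$ be $\gamma$ conditioned on $A(S)$. If $X=(x_1,\dots,x_n)\sim Q$, then the conditional law of $x_i$ given the tuple $S$ of the other points is $\mu_S$. In particular, $A(S)$ is almost surely a convex body for every non-empty proper subtuple $S$ of $X$. Define
\[
g:=\E\KL\big(\mu_{(x_2,\dots,x_n)},\mu_{(x_3,\dots,x_n)}\big)=\E\log\frac{\gamma(A(x_3,\dots,x_n))}{\gamma(A(x_2,\dots,x_n))}.
\]
With respect to $\gamma^{\otimes(n-1)}$, the tuple $(x_2,\dots,x_n)$ has density $\gamma(A(x_2,\dots,x_n))/V(\one)$ on the set where its mutual distances are at most $1$. On that set, $x_1\in A(x_3,\dots,x_n)$ implies $\|x_1-x_2\|\le2$. Therefore, by Jensen's inequality,
\[
e^g\le\E\,\frac{\gamma(A(x_3,\dots,x_n))}{\gamma(A(x_2,\dots,x_n))}\le\frac{V(\one+e_{12})}{V(\one)}.
\]
It remains to show that $g\ge\eta d$. We (1) approximate a sample from $Q$ by conditionally independent points, (2) replace its last point so that the relative entropy decreases, and (3) show that this forces $g$ to be large.

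\emph{Step 1.} Start from $X^{(0)}:=X\sim Q$. For $i=1,\dots,n$, let $\nu_i:=\mu_{(x_1',\dots,x_{i-1}',x_{i+1},\dots,x_n)}$. Given everything drawn so far, draw $(x_i',y_i)$ from a $W_2$-optimal coupling of $\nu_i$ and $\nu_1$, and set
\[
X^{(i)}:=(x_1',\dots,x_i',x_{i+1},\dots,x_n).
\]
The couplings can be chosen measurably \citep[Corollary 5.22]{villani}. Each step resamples one point from its conditional law, so $X^{(i)}\sim Q$ for all $i$. The law $\nu_1$ is a function of $X$, and each $y_i$ has law $\nu_1$ given the past. Hence, given $X$, the tuple $Y:=(y_1,\dots,y_n)$ has law $\nu_1^{\otimes n}$.

For $i<n$, let $S_i$ be $X^{(i)}$ with entries $i$ and $i+1$ deleted. Deleting only entry $i$ gives the tuple defining $\nu_i$, and deleting only entry $i+1$ gives the tuple defining $\nu_{i+1}$. By exchangeability and Fact~\ref{fact:transport},
\[
\E W_2(\nu_i,\mu_{S_i})^2\le2g\qquad\text{and}\qquad\E W_2(\nu_{i+1},\mu_{S_i})^2\le2g.
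\]
The triangle inequalities for $W_2$ and for $L^2$ now give $\E W_2(\nu_i,\nu_1)^2\le8g(i-1)^2$. Writing $X':=X^{(n)}$, we obtain
\begin{equation}
\label{eq:close}
\E|X'-Y|^2\le8g\sum_{i=1}^n(i-1)^2\le3gn^3.
\end{equation}

\emph{Step 2.} Write $y_{<n}:=(y_1,\dots,y_{n-1})$ and $x'_{<n}:=(x'_1,\dots,x'_{n-1})$. Given $X$, apply Lemma~\ref{lem:translate} below with $\mu=\nu_1$. Draw the resulting point $z$ from its conditional law given $(X,y_{<n})$, using fresh randomness, and set
\[
Z:=(x'_{<n},z).
\]
By Lemma~\ref{lem:translate}(a) and the translation invariance of $\cK$, the variable $\dist((y_{<n},z),\cK)$ has the same law as $\dist(Y,\cK)$. The latter is at most $|Y-X'|$ because $X'\in\cK$. Also, $|Z-(y_{<n},z)|\le|X'-Y|$. Hence, by Equation~\eqref{eq:close},
\begin{equation}
\label{eq:Zclose}
\E\dist(Z,\cK)^2\le4\,\E|X'-Y|^2\le12gn^3.
\end{equation}

Next we bound the relative entropy of $Z$. Let $\kappa:=\KL(\law(x'_{<n}),\gamma^{\otimes(n-1)})$. Since $X'\sim Q$, the chain rule and exchangeability give
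\[
-\log V(\one)=\KL(Q,\Gamma)=\kappa+\E\KL(\nu_1,\gamma).
\]
By convexity of relative entropy, conditioning on more variables can only increase the expected relative entropy of a conditional law. Moreover, $z$ is independent of $x'_{<n}$ given $(X,y_{<n})$. Therefore,
\begin{align}
\KL(\law(Z),\Gamma)&=\kappa+\E\KL\big(\law(z\mid x'_{<n}),\gamma\big)\nonumber\\
&\le\kappa+\E\KL\big(\law(z\mid X,y_{<n}),\gamma\big)\nonumber\\
&\le\kappa+\E\KL(\nu_1,\gamma)-\frac{d}{32n^2}\qquad\text{by Lemma~\ref{lem:translate}(b)}\nonumber\\
&=-\log V(\one)-\frac{d}{32n^2}.\label{eq:Zupper}
\end{align}

\emph{Step 3.} Let $\varepsilon:=1/(128n^3)$ and $\sigma:=\varepsilon/(2M)$. Since $d\ge128n^2$, we have $\varepsilon nd+\log2\le d/(64n^2)$. Lemma~\ref{lem:smooth} below and Equation~\eqref{eq:Zclose} then give
\[
\KL(\law(Z),\Gamma)\ge-\log V(\one)-\frac{d}{64n^2}-\frac{6gn^3}{\sigma^2}.
\]
Comparing with Equation~\eqref{eq:Zupper},
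\[
g\ge\frac{\sigma^2d}{384\,n^5}=\frac{d}{384\cdot256^2\,n^{11}M^2}.
\]
By Lemma~\ref{lem:basic}(a), $M^2\le C_1^2n^2\log^3d$. Thus $g\ge\eta d$ if we take $c_1:=\min\{1,(384\cdot256^2C_1^2)^{-1}\}$ in Equation~\eqref{eq:eta}.
\end{proof}

It remains to prove the two lemmas. The first quantifies the freedom to translate an independent sample.

\begin{lemma}
\label{lem:translate}
Let $\mu$ be $\gamma$ conditioned on a convex body contained in a translate of $K$. Let $k:=n-1$ and $y=(y_1,\dots,y_k)\sim\mu^{\otimes k}$. There are random vectors $z,\tau\in\R^d$ such that
\begin{enumerate}
\item[(a)] $(y_1+\tau,\dots,y_k+\tau,z+\tau)\sim\mu^{\otimes n}$, and
\item[(b)] $\E\KL(\law(z\mid y),\gamma)\le\KL(\mu,\gamma)-d/(32n^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Delta:=(y_2-y_1,\dots,y_k-y_1)$, and let $y'$ be a conditionally independent copy of $y$ given $\Delta$. Then $y'\sim\mu^{\otimes k}$, and $y_i'=y_i+\tau$ for all $i$, where $\tau:=y_1'-y_1$. Let $w\sim\mu$ be independent of $(y,y')$ and set $z:=w-\tau$. This gives (a). For (b), we bound the entropy of $\tau$, the entropy of $z$, and the second moment of $z$. The entropies below are finite because $\mu$ has bounded density and bounded support.

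First, we show that
\begin{equation}
\label{eq:tauentropy}
h(\tau\mid y)=h(y_1\mid\Delta)\ge h(\mu)-d\log(ek).
\end{equation}
The equality holds by the construction of $y'$. The inequality is an entropy analogue of the Rogers--Shephard inequality for difference bodies. To prove it, write the density of $\mu$ as $e^{-f}$ with $f$ convex, and let $v_i:=(1-\frac1k)y_i+\frac1kw$ for $i\in[k]$. Entropy is at most cross-entropy, so by convexity,
\[
h(v)\le\sum_{i=1}^k\E f(v_i)\le k\,h(\mu).
\]
The map $y\mapsto(y_1,\Delta)$ has determinant one, and it sends $v$ to $(v_1,(1-\frac1k)\Delta)$. Hence
\begin{align*}
h(v)&=h(\Delta)+(k-1)d\log(1-\tfrac1k)+h(v_1\mid\Delta)\\
&\ge h(\Delta)-d+h(v_1\mid y)\\
&=h(\Delta)+h(\mu)-d\log(ek).
\end{align*}
Since $h(y_1\mid\Delta)=k\,h(\mu)-h(\Delta)$, the last two displays imply Equation~\eqref{eq:tauentropy}.

Second, $w$ and $\tau$ are independent given $y$. Apply Fact~\ref{fact:epi} for each value of $y$, and average using the convexity of $s\mapsto\log(e^{2h(\mu)/d}+e^{2s/d})$. Together with Equation~\eqref{eq:tauentropy}, this gives
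\begin{equation}
\label{eq:zentropy}
h(z\mid y)\ge h(\mu)+\frac d2\log\Big(1+\frac1{e^2k^2}\Big)\ge h(\mu)+\frac{d}{16k^2}.
\end{equation}
The last step uses $\log(1+1/s)\ge1/(s+1)$ and $e^2k^2+1\le8k^2$ for $k\ge2$.

Third, let $T$ be the map of Fact~\ref{fact:contraction}. It takes values in $u_0+K$ for some $u_0$, and its Jacobian $J$ is almost everywhere symmetric with eigenvalues in $[0,1]$. The Gaussian Poincar\'e inequality and Gaussian integration by parts give
\[
\tr\Cov(\mu)\le\E\tr\big(J(G)^2\big)\le\E\tr J(G)=\E\langle G,T(G)-u_0\rangle\le\E\|G\|_*=\frac{d}{32n}.
\]
Let $\bar y$ and $\bar y'$ be the averages of the points of $y$ and $y'$. Then $\tau=\bar y'-\bar y$, so $\E\tau=0$ and
\[
\E|\tau|^2=2\,\E\big|\bar y-\E[\bar y\mid\Delta]\big|^2\le\frac2k\tr\Cov(\mu)\le\frac{d}{16k^2}.
\]
By independence, $\E|z|^2=\E|w|^2+\E|\tau|^2$.

Finally, $\KL(\law(u),\gamma)=-h(u)+\frac12\E|u|^2+\frac d2\log(2\pi)$ for a random vector $u$. Using Equation~\eqref{eq:zentropy}, we conclude that
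\[
\E\KL(\law(z\mid y),\gamma)-\KL(\mu,\gamma)=h(\mu)-h(z\mid y)+\tfrac12\E|\tau|^2\le-\frac{d}{32k^2}\le-\frac{d}{32n^2}.\qedhere
\]
\end{proof}

The second lemma says that a law concentrated near $\cK=\cK(\one)$ cannot have much smaller relative entropy than $Q_\one$.

\begin{lemma}
\label{lem:smooth}
Let $\varepsilon>0$ and $\sigma:=\varepsilon/(2M)$. Every random configuration $Z$ satisfies
\[
\KL(\law(Z),\Gamma)\ge-\log V(\one)-\varepsilon nd-\log2-\frac{\E\dist(Z,\cK)^2}{2\sigma^2}.
\]
\end{lemma}

\begin{proof}
Let $\xi\sim\Gamma$. For a measurable set $L=-L$ and a vector $v$, the formula for a shifted Gaussian density gives
\[
\PP(v+\sigma\xi\in L)=e^{-|v|^2/(2\sigma^2)}\,\E\big[1_{\{\sigma\xi\in L\}}\cosh(\langle v,\xi\rangle/\sigma)\big]\ge e^{-|v|^2/(2\sigma^2)}\,\PP(\sigma\xi\in L).
\]
Take $L=\varepsilon\cK$, for which $\PP(\sigma\xi\in L)=V(2M\one)\ge1/2$. Any configuration $x$ can be written as $x=x_0+v$ with $x_0\in\cK$ and $|v|=\dist(x,\cK)$. Since $\cK+\varepsilon\cK=(1+\varepsilon)\cK$,
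\[
\PP\big(x+\sigma\xi\in(1+\varepsilon)\cK\big)\ge\tfrac12\,e^{-\dist(x,\cK)^2/(2\sigma^2)}.
\]
Now integrate over $x\sim\Gamma$. The sum $x+\sigma\xi$ then has the law of $\sqrt{1+\sigma^2}\,\xi$, so by Lemma~\ref{lem:basic}(b),
\[
\int e^{-\dist(x,\cK)^2/(2\sigma^2)}\,d\Gamma(x)\le2V((1+\varepsilon)\one)\le2e^{\varepsilon nd}V(\one).
\]
The claim follows from the variational inequality $\KL(\law(Z),\Gamma)\ge\E\phi(Z)-\log\int e^\phi\,d\Gamma$ with $\phi=-\dist(\cdot,\cK)^2/(2\sigma^2)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:tight}}
\label{sec:prooftight}

\begin{restate}[Theorem~\ref{thm:tight}]
If $d\ge128n^2$, $r\in[1,1+\frac\eta{2n}]^P$, and $x\sim Q_r$, then $\PP(\|x_i-x_j\|\le r_{ij}-\delta)\le e^{-\delta\eta d/2}$ for all $(i,j)\in P$ and $\delta>0$.
\end{restate}

\begin{proof}
The set $\{(x,r):x\in\cK(r)\}$ is convex. By Fact~\ref{fact:prekopa}, $\psi(s):=\log V(r+se_{ij})$ is therefore concave, with the value $-\infty$ allowed. By monotonicity of $V$, Proposition~\ref{prop:gain}, and Lemma~\ref{lem:basic}(b),
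\[
\psi(1)\ge\log V(\one+e_{ij})\ge\log V(\one)+\eta d,\qquad\psi(0)\le\log V\big((1+\tfrac\eta{2n})\one\big)\le\log V(\one)+\frac{\eta d}2.
\]
Concavity gives $\psi(0)-\psi(-\delta)\ge\delta(\psi(1)-\psi(0))\ge\delta\eta d/2$. The probability in question equals $V(r-\delta e_{ij})/V(r)=e^{\psi(-\delta)-\psi(0)}$, which completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}
\label{sec:proofexact}

\begin{restate}[Theorem~\ref{thm:exact}]
If $d\ge Cn^{30}$, then for every norm on $\R^d$ and every $a\in[1,1+cn^{-15}]^P$, there is a configuration with $\|x_i-x_j\|=a_{ij}$ for all $(i,j)\in P$.
\end{restate}

\begin{proof}
By passing to a subspace, assume $d=\lceil Cn^{30}\rceil$, and choose coordinates satisfying Equation~\eqref{eq:position}. Let $\delta:=\eta/(14n)\le1/42$. If $C$ is large enough, then for all $n\ge3$,
\begin{equation}
\label{eq:large}
d\ge128n^2,\qquad\max\{b,2M\}\le d,\qquad\delta\ge\frac1d,\qquad\frac{\delta\eta d}{2}\ge10n^2\log d.
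\end{equation}
The last condition is the most demanding. It reads $d\ge280c_1^{-2}n^{29}\log^7d$, and it holds because $n^{29}\le(d/C)^{29/30}$ and $\log^7d=O(d^{1/30})$. Once $C$ is fixed, $\log^3d=O(n)$, so $\delta\ge cn^{-15}$ for an absolute constant $c$.

Let $R:=[1,1+6\delta]^P$, and for a configuration $x$ let $D(x):=(\|x_i-x_j\|)_{(i,j)\in P}$. Lemma~\ref{lem:select} below provides a continuous map $r\mapsto x(r)$ on $R$ with $|D(x(r))-r|_\infty\le2\delta$. Let $a':=(1+2\delta)a$. Since $a\in[1,1+\delta]^P$, we have $a'\in[1+2\delta,1+4\delta]^P$. Hence the continuous map
\[
r\mapsto a'+r-D(x(r))
\]
sends $R$ into itself. By Brouwer's theorem it has a fixed point $r^*$, and $D(x(r^*))=a'$. The configuration $x(r^*)/(1+2\delta)$ has the required distances.
\end{proof}

We now construct the map $x(r)$, keeping the notation above and assuming Equation~\eqref{eq:large}. We replace the caps by steep penalties so that the samples for different $r$ can be driven by the same Brownian motion. For $r\in R$, let
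\[
H_r(x):=\frac{d^{10}}2\sum_{(i,j)\in P}\dist(x_i-x_j,r_{ij}K)^2,\qquad U_r(x):=\frac{|x|^2}2+H_r(x),
\]
and let $\pi_r$ have density proportional to $e^{-U_r}$. For a closed convex set $L$ with Euclidean projection $\Pi_L$, the function $\frac12\dist(v,L)^2$ is convex and has the Lipschitz gradient $v-\Pi_Lv$. Thus $U_r$ is $1$-strongly convex and has a Lipschitz gradient.

\begin{lemma}
\label{lem:soft}
For $r\in R$, the closed set $E_r:=\{x:|D(x)-r|_\infty\ge\delta\}$ satisfies $\pi_r(E_r)\le2n^2d^{-10n^2}$.
\end{lemma}

\begin{proof}
Since $H_r=0$ on $\cK(r)$, the density of $\pi_r$ with respect to $\Gamma$ is at most $e^{-H_r}/V(r)$. Let $r^+:=r+d^{-2}\one$, which lies in $[1,1+7\delta]^P=[1,1+\frac\eta{2n}]^P$.

First, if $x\notin\cK(r^+)$, then some pair satisfies $\dist(x_i-x_j,r_{ij}K)\ge d^{-2}/b\ge d^{-3}$, so $H_r(x)\ge d^4/2$. By Lemma~\ref{lem:basic} and $2M\le d$, we have $V(r)\ge V(\one)\ge d^{-nd}/2$. Hence the complement of $\cK(r^+)$ has $\pi_r$-measure at most $2d^{nd}e^{-d^4/2}\le e^{-d}$.

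Second, $V(r^+)\le(1+d^{-2})^{nd}V(r)\le eV(r)$, so $\pi_r\le e\,Q_{r^+}$ on $\cK(r^+)$. Because $d^{-2}<\delta$, every $x\in E_r\cap\cK(r^+)$ has a pair with $\|x_i-x_j\|\le r_{ij}-\delta\le r^+_{ij}-\delta$. By Theorem~\ref{thm:tight}, a union bound, and Equation~\eqref{eq:large},
\[
\pi_r(E_r)\le e^{-d}+e\binom n2e^{-\delta\eta d/2}\le2n^2e^{-\delta\eta d/2}\le2n^2d^{-10n^2}.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:gradient}
For all $r,r'\in R$ and all $x$, we have $|\nabla U_r(x)-\nabla U_{r'}(x)|\le d^{12}|r-r'|_\infty$.
\end{lemma}

\begin{proof}
Let $v\in\R^d$ and $s,s'>0$, and put $p:=\Pi_{sK}v$ and $p':=\Pi_{s'K}v$. Both $p/s$ and $p'/s'$ lie in $K$, so the optimality conditions for the two projections give
\[
\langle v-p,\;p/s-p'/s'\rangle\ge0\qquad\text{and}\qquad\langle v-p',\;p/s-p'/s'\rangle\le0.
\]
Subtracting, $\langle p-p',p/s-p'/s'\rangle\le0$. Since $s(p/s-p'/s')=(p-p')+(s'-s)p'/s'$, it follows that
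\[
|p-p'|\le|s-s'|\,|p'/s'|\le d\,|s-s'|,
\]
by Lemma~\ref{lem:basic}(a). Each pair therefore changes the gradient by a vector of length at most $\sqrt2\,d^{11}|r-r'|_\infty$. Summing over pairs and using $\sqrt2\binom n2\le d$ proves the claim.
\end{proof}

\begin{lemma}
\label{lem:select}
There is a continuous map $r\mapsto x(r)$ on $R$ such that $|D(x(r))-r|_\infty\le2\delta$ for all $r\in R$.
\end{lemma}

\begin{proof}
Let $B_t$ be a standard Brownian motion in $(\R^d)^n$. Since $\nabla U_r$ is Lipschitz, for every continuous path of $B$ and every $r\in R$ the equation
\[
X_r(t)=-\int_0^t\nabla U_r(X_r(s))\,ds+\sqrt2B_t
\]
has a unique solution. Fix $r,r'\in R$, and let $u(t):=X_r(t)-X_{r'}(t)$ and $\lambda:=d^{12}|r-r'|_\infty$. The Brownian terms cancel, so $u$ is continuously differentiable. By strong convexity and Lemma~\ref{lem:gradient},
\[
\frac{\mathrm d}{\mathrm dt}|u|^2\le-2|u|^2+2\lambda|u|\le\lambda^2-|u|^2.
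\]
Since $u(0)=0$, we get $|u(t)|\le\lambda$ for all $t$. Thus $r\mapsto X_r(t)$ is continuous, and because $b\le d$,
\begin{equation}
\label{eq:lipschitz}
|D(X_r(t))-D(X_{r'}(t))|_\infty\le2d^{13}|r-r'|_\infty.
\end{equation}

Let $N\subset R$ be a grid such that every point of $R$ is within $d^{-15}$ of $N$ in the maximum norm. The box $R$ has side less than $1/2$, so we can take $|N|\le d^{15|P|}\le d^{8n^2}$. The sets $E_r$ are closed. By Fact~\ref{fact:langevin} and Lemma~\ref{lem:soft},
\[
\limsup_{t\to\infty}\sum_{r\in N}\PP\big(X_r(t)\in E_r\big)\le\sum_{r\in N}\pi_r(E_r)\le2n^2d^{-2n^2}<1.
\]
Hence there are a time $t$ and a path of $B$ for which $X_r(t)\notin E_r$ for all $r\in N$. Fix them and set $x(r):=X_r(t)$. Comparing any $r\in R$ with a nearest grid point and using Equation~\eqref{eq:lipschitz},
\[
|D(x(r))-r|_\infty\le\delta+(2d^{13}+1)d^{-15}\le2\delta.\qedhere
\]
\end{proof}

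\section{Proofs of the Corollaries}
\label{sec:proofcor}

\begin{proof}[Proof of Corollary~\ref{cor:alg}]
The caps in Equation~\eqref{eq:caps} lie in $[1,1+\frac\eta{2n}]$, and any two of them differ by at least $\delta:=\eta/n^3$. If every distance lies in $(r_{ij}-\delta,r_{ij}]$, then the distances are ordered as the caps are, so $\rho$ is realized. By Theorem~\ref{thm:tight} and a union bound, this fails with probability at most $n^2\exp(-\eta^2d/(2n^3))\le\beta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ordinal}]
For an ordering $\rho$, apply Theorem~\ref{thm:exact} with $a_{ij}:=1+cn^{-17}\rho(i,j)$. A consistent set of $m$ comparisons involves at most $4m$ items and agrees with a strict ordering on those items. Realize that ordering and place the remaining items arbitrarily.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:equilateral}]
Let $n:=\lfloor(d/C)^{1/30}\rfloor$. If $n\ge3$, apply Theorem~\ref{thm:exact} with $a=\one$. Otherwise $d$ is bounded by an absolute constant, and two points at distance $1$ suffice.
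\end{proof}

\end{document}
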